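# On When Feedback Reduces the Resolution of a Memoryless Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bastani Parizi and Telatar showed that causal feedback does not lower the rate of randomness needed to approximate an i.i.d. string at the output of a discrete memoryless channel. We determine how far this extends to stationary ergodic reference processes, for block codes and approximation in total variation. With feedback, the resolution is the average single-letter resolution of the one-step predictions of the process. Over the processes that the channel can also produce without feedback, the supremum of the saving is the largest difference between the mutual informations of two inputs with the same output distribution. This can be the whole capacity, and our examples remain valid for approximation in divergence. A stationary ergodic process admits no saving on any channel if and only if its entropy rate equals its erasure entropy rate. We also find both resolutions for an i.i.d. reference when a fraction $\Delta$ of the symbols may be wrong. For a binary symmetric channel with crossover probability $p$, the uniform reference, and $p+\Delta\le\frac12$, they are $[1-h_2(p)-h_2(\Delta)]^+$ with feedback and $1-h_2(p+\Delta)$ without.

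## I. Introduction

Let $W$ be a discrete memoryless channel from a finite alphabet $\mathcal U$ to a finite alphabet $\mathcal V$, and suppose an encoder must make $n$ channel outputs look like a sample from a prescribed distribution $\mu_n$. It could simulate an input that induces $\mu_n$. As Wyner [1] and Han and Verdú [2] found, this is usually wasteful, because the channel noise already supplies part of the randomness.

**Definition 1.** An $(n,k)$ *feedback code* transmits $U_t=\mathscr E_t(M,V^{t-1})$ for $1\le t\le n$. The maps $\mathscr E_t$ are deterministic, the seed $M$ is uniform on $\{0,1\}^k$, and $V^{t-1}$ denotes the past outputs. For a *reference* $\mu=(\mu_n)_{n\ge1}$, the *resolution with feedback* $S_{\rm fb}(\mu)$ is the infimum of $\limsup k_n/n$ over sequences of $(n,k_n)$ codes with
$$\lim_{n\to\infty}\|P_{V^n}-\mu_n\|=0. \tag{1}$$
Here $\|\cdot\|$ is total variation and $\inf\emptyset=\infty$. The *resolution* $S(\mu)$ is defined likewise, with maps that ignore $V^{t-1}$. The *divergence criterion* replaces (1) by the stronger requirement $D(P_{V^n}\|\mu_n)\to0$.

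For an input distribution $P$, write $PW$ for the output distribution and $I(P)$ for the mutual information.

**Theorem 1** ([1]–[3], [4, Thm. 3])**.** *Let $\mu_n=Q^n$, where $Q$ is an output distribution of $W$. Under the divergence criterion, the resolution with or without feedback is*
$$\sigma(Q)\triangleq\min_{P:\,PW=Q}I(P). \tag{2}$$

The statement about feedback is due to Bastani Parizi and Telatar [4], who prove it even for variable-length codes. They then show, for the binary symmetric channel (BSC), that such codes improve on the random-coding exponent of the divergence.

Without feedback, more general references have been studied. The resolution is at most the sup-information rate of any input that induces the reference [2], with equality for full-rank channels [5]. Yagi [6] expresses it as an infimum over input processes. Steinberg and Verdú [7] allow a positive distortion when the channel is noiseless, and obtain the rate–distortion function. We know of no counterpart of these results with feedback.

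Theorem 1 mirrors the fact that feedback does not increase capacity. That fact is robust: feedback does not improve the asymptotic limits of transmission over a memoryless channel even if the source has memory or distortion is allowed. One may ask whether Theorem 1 is equally robust.

A small example shows that it is not. Let $W_*$ have two noiseless inputs $0,1$ and a third input $*$ that produces a fair bit. Let the reference consist of independent blocks, each uniform on the even-weight strings of length $L$. With feedback, the encoder sends $*$ for $L-1$ steps and then the parity of what was received, so $S_{\rm fb}=0$. Without feedback, a block containing $*$ has the wrong parity with probability $\frac12$. Nearly all codewords must therefore avoid $*$ in every complete block, and $S=1-1/L$.

In this work we show that such a saving needs neither noiseless inputs nor an input that produces pure noise. We compute $S_{\rm fb}$ (Theorem 2), find the largest saving on each channel (Theorem 3), and identify the stationary ergodic references for which there is never a saving (Theorem 4). With distortion, a saving appears even for the BSC and the uniform i.i.d. reference of [4] (Theorem 5).

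## II. Preliminaries

### A. Notation

Logarithms are binary, $h_2$ is the binary entropy function, and $[a]^+=\max\{a,0\}$. Total variation is half the $\ell_1$ distance. We write $W_u=W(\cdot|u)$ for a row of the channel and $\mathcal K$ for the convex hull of the rows. We set $\sigma(Q)=\infty$ for $Q\notin\mathcal K$. For $Q\in\mathcal K$, let $P^*_Q$ be the minimizer in (2) of least Euclidean norm, and let
$$\bar\sigma(Q)\triangleq\max_{P:\,PW=Q}I(P).$$

For $\ell\in\mathbb R^{\mathcal V}$, put $\langle\ell,Q\rangle=\sum_v\ell(v)Q(v)$. The symbol $o_P(n)$ denotes a quantity whose ratio to $n$ tends to zero in probability. Finally, $\text{p-}\limsup Z_n$ is the infimum of all $R$ with $\Pr\{Z_n>R\}\to0$.

### B. Reference Processes with Memory

For $V^n\sim\mu_n$, define the *predictions*
$$Q_t\triangleq\Pr\{V_t=\cdot\mid V^{t-1}\},\qquad 1\le t\le n.$$
We call $\mu$ *admissible* if $Q_t\in\mathcal K$ almost surely for all $t$ and $n$. We call it an *output process* if every $\mu_n$ is induced, without feedback, by some distribution on $\mathcal U^n$. Output processes are the references considered in [2], and they are admissible.

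When $\mu$ consists of the marginals of a stationary process $(V_t)_{t\in\mathbb Z}$, put
$$Q^{\rm p}\triangleq\Pr\{V_0=\cdot\mid V_{<0}\},\qquad Q^{\rm e}\triangleq\Pr\{V_0=\cdot\mid V_{\ne0}\},$$
and let $Q^{\rm p}_t$ be the shift of $Q^{\rm p}$ to time $t$. Then $H_{\rm p}\triangleq\mathbb E[H(Q^{\rm p})]$ is the entropy rate. The quantity $H_{\rm e}\triangleq\mathbb E[H(Q^{\rm e})]\le H_{\rm p}$ is the erasure entropy rate of Verdú and Weissman [8].

### C. Resolvability with Distortion

For two distributions on $\mathcal V^n$, Ornstein's distance $\bar d$ is the least expected fraction of disagreeing positions over all their couplings.

**Definition 2.** For $Q\in\mathcal K$ and $\Delta\ge0$, the resolutions $S_{\rm fb}(Q,\Delta)$ and $S(Q,\Delta)$ are obtained from Definition 1 by replacing (1) with $\limsup_n\bar d(P_{V^n},Q^n)\le\Delta$.

## III. Results

**Theorem 2.** *For every admissible reference,*
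$$S_{\rm fb}(\mu)=\text{p-}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\sigma(Q_t). \tag{3}$$
*For every stationary ergodic reference, admissible or not,*
$$S_{\rm fb}(\mu)=\mathbb E[\sigma(Q^{\rm p})], \tag{4}$$
$$S(\mu)\ge H_{\rm p}-H_{\rm e}+\mathbb E[\sigma(Q^{\rm e})]. \tag{5}$$
*If the reference is in addition a finite-order Markov chain, (4) also holds under the divergence criterion.*

*Remark.* First-order memory already gives a saving. Over $W_*$, take the chain in which $1$ is followed by $0$, and $0$ by a fair bit. Both predictions are rows of $W_*$, so $S_{\rm fb}=0$. Here $H_{\rm p}=\frac23$ and $H(Q)-\sigma(Q)=2\min_vQ(v)$. Moreover $Q^{\rm e}=(\frac13,\frac23)$ with probability $\frac12$, and $Q^{\rm e}$ is a point mass otherwise. Hence (5) gives $S\ge\frac13$.

**Theorem 3.** *Fix any channel $W$ and let*
$$\mathcal R\triangleq\operatorname{conv}\bigl\{\bigl(\sigma(PW),I(P)\bigr):P\bigr\},\qquad G\triangleq\max_{P,P':\,PW=P'W}\bigl[I(P)-I(P')\bigr].$$

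1. *The closure of the set of pairs $(S_{\rm fb}(\mu),S(\mu))$, over stationary ergodic output processes $\mu$, equals $\mathcal R$.*
2. *Every output process satisfies $S(\mu)-S_{\rm fb}(\mu)\le G$. The constant $G$ is best possible, even for stationary ergodic output processes.*
3. *Every point of $\mathcal R$ is also a limit of such pairs computed under the divergence criterion.*

*Remark.* By linear algebra, $G=0$ exactly when some $\ell$ satisfies $\langle\ell,W_u\rangle=H(W_u)$ for all $u$. These are therefore the only channels on which feedback is useless for all output processes. They include all channels with linearly independent rows.

In contrast, $G>0$ for almost every channel with $|\mathcal U|>|\mathcal V|\ge2$. Indeed, the determinant of $|\mathcal V|+1$ vectors $(W_u,H(W_u))$ is real-analytic on positive rows, and it is nonzero when the rows are close to the point masses and the uniform distribution. If the capacity-achieving output distribution is itself a row, then $G$ equals the capacity.

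**Theorem 4.** *Let $\mu$ be stationary and ergodic on $\mathcal V$.*

1. *If $H_{\rm p}=H_{\rm e}$, then $S_{\rm fb}(\mu)=S(\mu)$ on every channel with output alphabet $\mathcal V$.*
2. *If $H_{\rm p}>H_{\rm e}$, then for every $\varepsilon>0$ there is a channel for which $\mu$ is an output process, $S_{\rm fb}(\mu)\le\varepsilon$, and $S(\mu)\ge H_{\rm p}-H_{\rm e}$.*

*If the tail $\sigma$-field of the past is trivial, as it is for an irreducible aperiodic Markov chain, the first case occurs only when $\mu$ is i.i.d.*

**Theorem 5.** *For $Q\in\mathcal K$ and $\Delta\ge0$,*
$$S(Q,\Delta)=\min I(U;X),\qquad S_{\rm fb}(Q,\Delta)=\min\,[I(U;X)-H(V|U,X)]^+. \tag{6}$$
*Both minima are over distributions $P_{UVX}$ on $\mathcal U\times\mathcal V\times\mathcal V$ with $P_{V|U}=W$, $P_X=Q$ and $\Pr\{V\ne X\}\le\Delta$. For a BSC with crossover probability $p$, uniform $Q$, and $p+\Delta\le\frac12$,*
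$$S(Q,\Delta)=1-h_2(p+\Delta),\qquad S_{\rm fb}(Q,\Delta)=[1-h_2(p)-h_2(\Delta)]^+. \tag{7}$$

*Remark.* Since $h_2$ is strictly subadditive, the saving in (7) is positive whenever $p,\Delta>0$ and $p+\Delta<\frac12$. At $p=\Delta=0.12$, feedback lowers the resolution from about $0.205$ to zero. The first formula in (6) is a direct extension of [7], included for comparison.

## IV. Proofs

We use two facts throughout. First, suppose $Y_1,\dots,Y_n$ are adapted to a filtration $(\mathcal F_t)$ and have second moments bounded uniformly in $t$ and $n$. Orthogonality of martingale differences and Chebyshev's inequality give
$$\sum_{t=1}^nY_t=\sum_{t=1}^n\mathbb E[Y_t|\mathcal F_{t-1}]+o_P(n). \tag{8}$$
Our $Y_t$ consist of bounded terms and terms $\pm\log Q(V)$, with $V$ conditionally distributed as $Q$. The moment condition holds because $\sum_vQ(v)\log^2Q(v)\le2|\mathcal V|$.

Second, $I(P)=H(PW)-\sum_uP(u)H(W_u)$, so (2) is a linear program. Its dual gives, for every distribution $Q$,
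$$H(Q)-\sigma(Q)=\inf_{\ell\in\mathcal L}\langle\ell,Q\rangle,\qquad\mathcal L\triangleq\{\ell:\langle\ell,W_u\rangle\ge H(W_u)\ \ \forall u\}. \tag{9}$$
Both sides are $-\infty$ outside $\mathcal K$. Similarly, for $Q\in\mathcal K$,
$$H(Q)-\bar\sigma(Q)=\max_{\ell\in\mathcal L'}\langle\ell,Q\rangle,\qquad\mathcal L'\triangleq\{\ell:\langle\ell,W_u\rangle\le H(W_u)\ \ \forall u\}. \tag{10}$$
For $Q\in\mathcal K$, we always take the optimizers from a fixed finite set, containing one point of each minimal face of the relevant polyhedron. In particular, $\sigma$ and $\bar\sigma$ are continuous on $\mathcal K$.

### A. Proof of Theorem 2

*Proposed sequence of codes.* As is usual in feedback coding (see, e.g., [9]), we code over *strategies*. A strategy is a table that assigns an input symbol to each output string of length less than $n$. A list of $2^k$ strategies is an $(n,k)$ feedback code.

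Let $\mu$ be admissible. Draw a strategy $A$ with independent entries, where $A(v^{t-1})$ has distribution $P^*_Q$ for $Q=\mu_n(\cdot|v^{t-1})$. Entries at strings of probability zero are arbitrary. Transmit $U_t=A(V^{t-1})$.

No entry is consulted twice. Hence, given $(U^{t-1},V^{t-1})$, the input $U_t$ has distribution $P^*_{Q_t}$ and the output $V_t$ has distribution $Q_t$. Thus $V^n\sim\mu_n$, and by (8) the information density of $(A,V^n)$ is
$$\imath_n=\sum_{t=1}^n\log\frac{W_{U_t}(V_t)}{Q_t(V_t)}=\sum_{t=1}^n\sigma(Q_t)+o_P(n). \tag{11}$$
Form a code from $2^k$ independent copies of $A$. Lemma 3 (in the appendix), with $\gamma=n\delta$ and $\delta>0$ arbitrarily small, shows that every rate above the right-hand side of (3) is achievable.

*Converse.* Both lower bounds come from the following lemma. Without feedback, the dual variable at time $t$ is allowed to depend on future outputs.

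**Lemma 1.** *For each $n$ and $t\le n$, let $\ell_t$ be chosen from a fixed finite subset of $\mathcal L$ as a function of $v^n$. Put*
$$J_n(v^n)\triangleq-\log\mu_n(v^n)-\sum_{t=1}^n\ell_t(v_t),$$
*and let $J=\text{p-}\limsup J_n(V^n)/n$ under $\mu_n$.*

1. *If each $\ell_t$ depends only on $v^{t-1}$, then $S_{\rm fb}(\mu)\ge J$.*
2. *If, for a fixed $m$, each $\ell_t$ depends only on $(v_s:0<|s-t|\le m)$, then $S(\mu)\ge J$.*

*Proof.* Take codes of the relevant kind that satisfy (1), with $k\le n(R-2\delta)$ for large $n$ and some $\delta>0$. It suffices to show that $J\le R$. Run the code and set
$$Y_t=\log W_{U_t}(V_t)+\ell_t(V_t).$$
We claim that $\Pr\{\sum_tY_t\ge-n\delta\}\to1$.

In case 1,
$$\mathbb E[Y_t|M,V^{t-1}]=\langle\ell_t,W_{U_t}\rangle-H(W_{U_t})\ge0,$$
and the claim follows from (8).

In case 2, condition on $M$. The inputs are then fixed and the outputs are independent. In particular $\ell_t$ is independent of $V_t$, so $\mathbb E[Y_t|M]\ge0$. Also, $Y_s$ and $Y_t$ are conditionally independent when $|s-t|>2m$. The conditional variance of $\sum_tY_t$ is therefore $O(n)$, uniformly in $M$, and Chebyshev's inequality gives the claim.

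Let $\mathcal B$ be the set of $v^n$ for which some seed value $j$ satisfies
$$\log P_{V^n|M}(v^n|j)+\sum_t\ell_t(v_t)\ge-n\delta.$$
Since $P_{V^n|M}(V^n|M)=\prod_tW_{U_t}(V_t)$, the claim gives $P_{V^n}(\mathcal B)\to1$. By (1), $\mu_n(\mathcal B)\to1$ as well. If $v^n\in\mathcal B$ and $J_n(v^n)>nR$, then
$$\mu_n(v^n)\le2^{-n(R-\delta)}\sum_jP_{V^n|M}(v^n|j).$$
Summing over these $v^n$ yields
$$\mu_n(\mathcal B\cap\{J_n>nR\})\le2^{k-n(R-\delta)}\le2^{-n\delta}.$$
Thus $\mu_n\{J_n>nR\}\to0$. ∎

For admissible $\mu$, let $\ell_t$ attain (9) at $Q_t$, with an arbitrary fixed choice on histories of probability zero. Then
$$J_n=\sum_t[-\log Q_t(V_t)-\ell_t(V_t)].$$
Under $\mu_n$, the $t$-th term has conditional mean $\sigma(Q_t)$ given $V^{t-1}$. Lemma 1 and (8) complete the proof of (3).

*Stationary ergodic references.* Let $Q^{{\rm e},m}$ be the conditional distribution of $V_0$ given the context $(V_s:0<|s|\le m)$. Assign an element $\ell\in\mathcal L$ to each of the finitely many contexts. Use this assignment to choose $\ell_t$ for $m<t\le n-m$, and use a fixed element for the other $t$. The Shannon–McMillan and ergodic theorems give
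$$J=H_{\rm p}-\mathbb E\langle\ell,Q^{{\rm e},m}\rangle.$$
Optimizing separately for each context and using (9), we obtain
$$S(\mu)\ge H_{\rm p}-\mathbb E[H(Q^{{\rm e},m})]+\mathbb E[\sigma(Q^{{\rm e},m})]. \tag{12}$$

By martingale convergence, $Q^{{\rm e},m}\to Q^{\rm e}$ almost surely. Suppose $Q^{\rm e}\notin\mathcal K$ with positive probability. As $\mathcal K$ is closed, the same holds for some $Q^{{\rm e},m}$, and (12) gives $S(\mu)=\infty$. Otherwise every $Q^{{\rm e},m}$ lies in $\mathcal K$, being a conditional expectation of $Q^{\rm e}$, and we may let $m\to\infty$ by bounded convergence. This proves (5).

The same argument with one-sided contexts gives $S_{\rm fb}(\mu)=\infty$ if $\Pr\{Q^{\rm p}\notin\mathcal K\}>0$. Otherwise $\mu$ is admissible. For a continuous function $f$ on $\mathcal K$, stationarity and martingale convergence give $\mathbb E|f(Q_t)-f(Q_t^{\rm p})|\to0$. By the ergodic theorem,
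$$\frac1n\sum_{t=1}^nf(Q_t)\to\mathbb E[f(Q^{\rm p})]\quad\text{in probability}. \tag{13}$$
Taking $f=\sigma$ turns (3) into (4).

*The divergence criterion.* Lower bounds carry over by Pinsker's inequality. If $\imath_n\le cn$ for a constant $c$, Lemma 3 provides a code with
$$D(P_{V^n}\|\mu_n)\le(cn+1)\Pr\{\imath_n>k-n\delta\}+2^{1-n\delta}. \tag{14}$$
Let $\mu$ be an admissible stationary ergodic Markov chain of order $m$. Apart from its first $m$ terms, (11) is an additive functional of the finite irreducible Markov chain $(V_{t-m},\dots,V_t,U_t)$. Such a functional exceeds its mean by $n\delta$ with exponentially small probability [10, Sec. 3.1]. Hence (14) vanishes at every rate above (4). ∎

### B. Proof of Theorem 3

*Bound on the saving.* Let $U^n$ induce $\mu_n$ without feedback, and let $\ell_t$ attain (10) at $Q_t$. Split the information density of $(U^n,V^n)$ as
$$\sum_t\bigl[\log W_{U_t}(V_t)+\ell_t(V_t)\bigr]+\sum_t\bigl[-\log Q_t(V_t)-\ell_t(V_t)\bigr].$$
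Given $(U^n,V^{t-1})$, the $t$-th term of the first sum has nonpositive mean. Given $V^{t-1}$, the $t$-th term of the second has mean $\bar\sigma(Q_t)$. Apply (8) to each sum with its own filtration, and then Lemma 3 with $A=U^n$. This gives
$$S(\mu)\le\text{p-}\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\bar\sigma(Q_t). \tag{15}$$
Since $\bar\sigma\le\sigma+G$, (3) and (15) show that $S-S_{\rm fb}\le G$.

If $\mu$ is also stationary and ergodic, (4), (13) and (15) give
$$\mathbb E[\sigma(Q^{\rm p})]=S_{\rm fb}\le S\le\mathbb E[\bar\sigma(Q^{\rm p})].$$
The set $\mathcal R$ is compact and convex. It contains $(\sigma(Q),\sigma(Q))$ and $(\sigma(Q),\bar\sigma(Q))$ for every $Q\in\mathcal K$, so it contains $(S_{\rm fb},S)$.

*Proposed reference processes.* We use the output of a channel code whose rate is just below $I(P)$. Seen from the past, such an output is nearly i.i.d., as in [2], [11]. Seen from both sides, it nearly determines the current input.

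**Lemma 2.** *Fix $P$ and $\varepsilon>0$. For all large $L$ there is a list of $2^\kappa$ words in $\mathcal U^L$, with $\kappa$ an integer and $|\kappa/L-I(P)|\le\varepsilon$, such that the output $V^L$ of a uniformly chosen word satisfies*
$$\Bigl|\frac1L\sum_{t=1}^L\mathbb E[\sigma(Q_t)]-\sigma(PW)\Bigr|\le\varepsilon, \tag{16}$$
$$H(V^L)-\sum_{t=1}^LH(V_t|V_{\ne t})\ge\kappa-\varepsilon L. \tag{17}$$

*Proof.* If $I(P)=0$, use a single constant word from the support of $P$. Otherwise put $Q=PW$. Since $\sigma$ is bounded and continuous on $\mathcal K$, Pinsker's inequality yields a constant $c>0$ with
$$|\sigma(Q')-\sigma(Q)|\le\varepsilon/2+c\,D(Q'\|Q)\qquad\forall Q'\in\mathcal K. \tag{18}$$
Choose $0<\delta<\min\{I(P),\varepsilon/2,\varepsilon/(4c)\}$ and $\kappa=\lfloor L(I(P)-\delta)\rfloor$. Draw a codebook $\mathcal C$ with i.i.d. $P$ entries, and let $M$ be the uniform index. For each codebook define
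$$\alpha=H(M|V^L)+\sum_tH(U_t|V_{\ne t}),\qquad\beta=D(P_{V^L}\|Q^L)=\sum_t\mathbb E[D(Q_t\|Q)].$$

Apply the random-coding theorem at length $L-1$. It shows that $M$, and hence $U_t$, can be decoded from $(\mathcal C,V_{\ne t})$ with error probability tending to zero, uniformly in $t$. By Fano's inequality, the ensemble average of $\alpha$ is $o(L)$. The ensemble average of $\beta$ is
$$I(\mathcal C;V^L)=LI(P)-\kappa+H(M|V^L,\mathcal C)=\delta L+o(L).$$
Thus, for large $L$, some codebook has $\alpha+\beta\le2\delta L$.

For this codebook, (18) implies (16). Moreover, $H(V^L|M)=\sum_tH(V_t|U_t)$ and $H(V_t|U_t,V_{\ne t})=H(V_t|U_t)$. The left-hand side of (17) therefore equals
$$I(M;V^L)-\sum_tI(U_t;V_t|V_{\ne t})\ge\kappa-\alpha\ge\kappa-\varepsilon L.\qquad∎$$

Now let $(a,b)\in\mathcal R$ be a finite convex combination of points $(\sigma(P_jW),I(P_j))$, with weights $\lambda_j>0$. Concatenate independently indexed codes from Lemma 2, of lengths $\lambda_jL+O(1)$ summing to $L$, where $L$ is a large power of two. The quantities in the lemma add over the pieces. The combined code satisfies (17) and
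$$|\kappa/L-b|\le2\varepsilon,\qquad\Bigl|\frac1L\sum_t\mathbb E[\sigma(Q_t)]-a\Bigr|\le2\varepsilon.$$

Send a two-sided sequence of independent uniform codewords, shifted by an independent phase $\Theta$ uniform on $\{0,\dots,L-1\}$. The output $\mu$ is a stationary ergodic output process. Let $\nu^\theta$ be its law given $\Theta=\theta$.

Each $\nu^\theta$ is ergodic under the shift by $L$. Hence the law $\nu^\Theta$ can almost surely be read off from frequencies in $V_{<0}$. Given $\nu^\Theta$, the process is independent of $\Theta$. It follows that conditioning also on $\Theta$ changes neither $Q^{\rm p}$ nor $Q^{\rm e}$. Both can therefore be computed within a single block, at a uniformly random position.

Equation (4) now gives $|S_{\rm fb}(\mu)-a|\le2\varepsilon$, while (5) and (17) give
$$S(\mu)\ge H_{\rm p}-H_{\rm e}\ge\kappa/L-\varepsilon.$$
On the other hand, $\mu_n$ can be generated exactly, without feedback, from at most $\log L+\kappa(n/L+2)$ bits. So $S(\mu)\le\kappa/L$, and $|S(\mu)-b|\le3\varepsilon$. This proves part 1. It also completes part 2, since $\max_{(a,b)\in\mathcal R}(b-a)=G$.

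For part 3, only the upper bound with feedback remains to be checked. Spend $\log L$ bits on the phase, and for each $\theta$ use the code of Section IV-A for the reference $\nu^\theta$. The blocks make independent, uniformly bounded contributions to (11), and each complete block has mean $LS_{\rm fb}(\mu)$. By Hoeffding's inequality, (14) vanishes at every rate above $S_{\rm fb}(\mu)$. Joint convexity of divergence gives the same conclusion for the mixture over $\theta$. ∎

### C. Proof of Theorem 4

Suppose $H_{\rm p}=H_{\rm e}$. Then $I(V_j;V_{>j}|V_{<j})=0$ for every $j$. By the chain rule, for every $m$,
$$I(V_{-m},\dots,V_{-1};V_0|V_{<-m})=\sum_{j=-m}^{-1}I(V_j;V_0|V_{<j})=0.$$
Thus $Q^{\rm p}$ is almost surely a function of $V_{<-m}$, for every $m$. If the past tail is trivial, $Q^{\rm p}$ is constant and $\mu$ is i.i.d. This proves the last assertion.

In general, all of $Q_1^{\rm p},Q_2^{\rm p},\dots$ are functions of $Z=V_{\le0}$. Given $Z$, the symbols $V_1,V_2,\dots$ are therefore independent with these distributions. If $\Pr\{Q^{\rm p}\notin\mathcal K\}>0$, both resolutions are infinite by (4).

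Otherwise, construct an input without feedback by drawing $Z$ and then drawing the $U_t$ independently from $P^*_{Q_t^{\rm p}}$. Its output has law $\mu_n$. By (8), its information density is
$$\sum_t\log W_{U_t}(V_t)-\log\mu_n(V^n)=\sum_t\bigl[\sigma(Q_t^{\rm p})-H(Q_t^{\rm p})\bigr]-\log\mu_n(V^n)+o_P(n).$$
The ergodic and Shannon–McMillan theorems show that this equals $n\mathbb E[\sigma(Q^{\rm p})]+o_P(n)$. Lemma 3 and (4) give $S\le S_{\rm fb}$, which proves part 1.

For part 2, take the channel whose rows are all the distributions on $\mathcal V$ with entries in $\frac1r\mathbb Z$, for a positive integer $r$. These include the point masses, so $\mu$ is an output process. Given $Q$, choose $U$ so that $W_U$ is the empirical distribution of $r$ independent samples from $Q$. The output distribution is then $Q$, and
$$\sigma(Q)\le\mathbb E[D(W_U\|Q)]\le\log e\sum_{v:\,Q(v)>0}\frac{\operatorname{var}(W_U(v))}{Q(v)}\le\frac{|\mathcal V|\log e}{r}.$$
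For large $r$, (4) gives $S_{\rm fb}\le\varepsilon$, and (5) gives $S\ge H_{\rm p}-H_{\rm e}$. ∎

### D. Proof of Theorem 5

*Converse.* Given a code, adjoin $X^n\sim Q^n$ to $(M,U^n,V^n)$ through an optimal coupling with $V^n$. Let $(U,V,X)$ be the triple at an independent, uniformly random time. Then $P_{V|U}=W$, $P_X=Q$, and $\Pr\{V\ne X\}=\bar d(P_{V^n},Q^n)$.

Without feedback, since $X^n$ is i.i.d.,
$$k\ge H(U^n)\ge I(U^n;X^n)\ge nI(U;X).$$
With feedback,
$$k+nH(V|U)\overset{(a)}{=}H(M,V^n)\overset{(b)}{\ge}I(U^n,V^n;X^n)\overset{(c)}{\ge}nI(U,V;X).$$
Here (a) is the chain rule, (b) holds because $(M,V^n)$ determines $U^n$, and (c) holds because $X^n$ is i.i.d. Note also that
$$I(U,V;X)-H(V|U)=I(U;X)-H(V|U,X). \tag{19}$$
Passing to a subsequence along which $P_{UVX}$ converges proves both lower bounds in (6).

*Proposed sequence of codes.* Fix a feasible $P_{UVX}$, let $g$ be the value of (19), and take $r>I(U;X)$. Attach to every channel use a fictitious output $X_t$, drawn from $P_{X|UV}$ and hidden from the encoder. It suffices to make $\|P_{X^n}-Q^n\|\to0$ while the expected fraction of positions with $V_t\ne X_t$ is at most $\Delta+o(1)$. A maximal coupling then replaces $X^n$ by an exactly i.i.d. string.

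Apply Lemma 3 to $P_{UX}^L$, and the law of large numbers to the same ensemble. We obtain $(L,\lceil Lr\rceil)$ codes without feedback such that $\|P_{X^L}-Q^L\|\to0$ and the joint type of $(U^L,V^L,X^L)$ tends to $P_{UVX}$ in probability. This proves the first formula in (6).

With feedback we recycle randomness from block to block, a device also used in [12], [13]. For the codes just chosen,
$$P(M,V^L|X^L)=\frac{2^{-\lceil Lr\rceil}\prod_tP_{VX|U}(V_t,X_t|U_t)}{P_{X^L}(X^L)}.$$
Convergence in total variation implies $P_{X^L}(X^L)/Q^L(X^L)\to1$ in probability. Hence, in probability,
$$-\frac1L\log P(M,V^L|X^L)\to r+H(V,X|U)-H(X)=r-g.$$
Take $0<\eta<r-[g]^+$. By Lemma 4, some function $M'$ of $(M,V^L)$, consisting of $\lfloor L(r-[g]^+-\eta)\rfloor$ bits, satisfies
$$\varepsilon_L\triangleq\|P_{M'X^L}-\mathrm{Unif}\times Q^L\|\to0.$$
The encoder can compute $M'$ from its seed and the feedback.

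Fix $B$ and run $B$ blocks of length $L=\lfloor n/B\rfloor$. After each block, form the next seed by appending fresh bits to $M'$. By induction, data processing and the triangle inequality, the fictitious outputs of the first $b$ blocks and the next seed are jointly within $b\varepsilon_L$ of $Q^{bL}\times\mathrm{Unif}$.

In particular, every seed is asymptotically uniform, so the expected fraction of disagreements tends to $\Pr\{V\ne X\}\le\Delta$. The fewer than $B$ remaining positions contribute $o(1)$ to $\bar d$. The asymptotic rate is at most $r/B+[g]^++\eta$. Letting $B\to\infty$ and $\eta\to0$ proves the second formula.

*The BSC.* Every feasible triple has $\Pr\{U\ne X\}\le p+\Delta$, so $I(U;X)\ge1-h_2(p+\Delta)$ by Fano's inequality. For equality, take $U$ uniform and an independent $T$ uniform on $[0,1]$, and put
$$V=U\oplus\mathbf 1\{T\le p\},\qquad X=U\oplus\mathbf 1\{T\le p+\Delta\}.$$
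Likewise, (19) is at least $I(V;X)-h_2(p)\ge1-h_2(\Delta)-h_2(p)$. Equality holds when $U$ is uniform and $X$ is obtained by flipping $V$ independently with probability $\Delta$. ∎

## V. Conclusion and Discussion

Feedback can reduce the resolution of a memoryless channel as soon as the reference has memory or some distortion is tolerated. For block codes and total variation, the no-saving conclusion of [4] extends to all output processes exactly when $G=0$. For a given stationary ergodic reference, it extends to all channels exactly when $H_{\rm p}=H_{\rm e}$.

The two savings have different causes. In Theorem 5, feedback gives the encoder random bits that are hidden from the ideal string. In Theorems 3 and 4, it lets later inputs be matched to noise that has already occurred. In the parity example, one fed-back bit per block replaces $L-1$ bits of seed.

The left-hand side of (17) is Han's dual total correlation [14]. It is known to lower-bound the information between a vector and any variable that makes its coordinates conditionally independent (see [15]). Inequality (5) adds a channel-dependent term to that bound and tolerates approximation in total variation.

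We have not treated variable-length codes or optimal exponents. We also do not know whether, on every channel, the saving $G$ can be approached by stationary finite-order Markov output processes.

## Appendix

The next two bounds are standard. We recall their short proofs.

**Lemma 3** (soft covering [3], [16])**.** *Let $(A,B)$ take finitely many values, and put $\imath=\log\bigl(P_{B|A}(B|A)/P_B(B)\bigr)$. For independent copies $A_1,\dots,A_{2^k}$ of $A$, let $\hat P=2^{-k}\sum_jP_{B|A}(\cdot|A_j)$. For every $\gamma>0$,*
$$\mathbb E\|\hat P-P_B\|\le\Pr\{\imath>k-\gamma\}+2^{-\gamma/2},\qquad\mathbb E[D(\hat P\|P_B)]\le\mathbb E[\log(1+2^{\imath-k})].$$

*Proof.* Pairs $(a,b)$ with $\imath>k-\gamma$ contribute at most their probability to the expected total variation. The rest of $\hat P(b)$ has variance at most $2^{-\gamma}P_B(b)^2$. Summing the standard deviations over $b$ gives the first bound.

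For the second, let $B$ be generated from $A_1$. By symmetry, the expected divergence is $\mathbb E[\log(\hat P(B)/P_B(B))]$. Apply Jensen's inequality to the expectation over $A_2,\dots,A_{2^k}$. ∎

**Lemma 4** (privacy amplification, cf. [17])**.** *Let $(Z,X)$ take finitely many values and let $\gamma>0$. There is a map $f$ into $\{0,1\}^k$ with*
$$\|P_{f(Z)X}-\mathrm{Unif}\times P_X\|\le\Pr\{-\log P(Z|X)<k+\gamma\}+2^{-\gamma/2}.$$

*Proof.* Choose $f$ uniformly at random. Pairs with $P(z|x)>2^{-k-\gamma}$ contribute at most their probability. For each $x$, the remaining conditional mass mapped to a given string has variance at most $2^{-2k-\gamma}$. Sum the standard deviations over the $2^k$ strings and average over $x$. ∎
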